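\documentclass[nonacm,acmsmall]{acmart}
\usepackage{stmaryrd}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\M}{\mathcal{M}}
\newcommand{\plet}{\mathtt{let}\ }
\newcommand{\pin}{\ \mathtt{in}\ }
\newcommand{\yield}[1]{\mathtt{yield}(#1)}
\newcommand{\ploop}[3]{\mathtt{loop}_{#1}\,#2\,(\lambda r_{#1}.\,#3)}
\newcommand{\slice}[3]{\mathtt{slice}\ #1\ #2[#3]}
\newcommand{\tileact}[1]{\mathtt{\#tile}\langle #1\rangle}
\newcommand{\sumact}[1]{\mathtt{\#sum}\langle #1\rangle}
\newcommand{\execute}{\mathtt{spmd.execute}\ }
\newcommand{\act}[2]{\mathsf{act}\ #1\ #2}
\newcommand{\exec}{\mathsf{exec}}
\newcommand{\op}{\mathit{op}}
\newcommand{\res}{\mathit{res}}
\newcommand{\lv}{\mathit{lv}}
\newcommand{\axes}{\mathit{axes}}
\newcommand{\defs}{\mathit{defs}}
\newcommand{\fold}{\mathrm{fold}^{\sigma}_{j}\,}

\title{PartIR by Equations: A Short Correctness Proof for SPMD Lowering}
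\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The PartIR partitioner compiles nested tiling and reduction loops into flat
programs that run on a mesh of devices. Its designers proved this lowering
correct by a simulation argument, with three auxiliary lemmas and an induction
over seven translation rules. We give a shorter proof of the same theorem. We
read each binding as an equation between functions on the mesh, solve the
equations of the source program once, and check that this solution also solves
the target program. The proof is: 1) Direct: no relation between environments
is carried through the translation; 2) Local: it has one check for each of
three forms of target binding; and 3) Reusable: it applies to any lowering
built from these forms. We also prove the typing theorem on which the statement
depends.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

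Large neural networks are trained on many accelerators at once, and the code
for each device is usually produced by a partitioning compiler. PartIR, due to
Alabed et al.~\cite{partir}, is such a compiler. It records partitioning
decisions as loops over the axes of a device mesh, in a language called
PartIR:Core. It then lowers these loops to PartIR:SPMD, a single program,
multiple data (SPMD) language of device-local blocks and collective operations.
The main theorem of~\cite[Appendix~C]{partir} says that this lowering preserves
meaning, for open programs and at every loop depth.

The original proof, which is the only one we know, follows the translation as
it walks through the program. It maintains a relation between a source
environment and a target environment. Both environments grow, but at different
times, because the translation buffers bindings and later emits only the live
ones. Most of the effort goes into restoring the relation after each such step.

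We avoid this work by using environments that never grow. Each variable,
however deeply nested, is given in advance the table of its values over all
loop iterations. In an environment that holds these values, executing a
\texttt{let} changes nothing, so a program evaluates to the entry of the
variable it yields. It remains to see that the same tables fit each binding of
the target program. This can be checked one binding at a time, in any order.

\subsection{Contributions}
Treating single-assignment bindings as equations is an established idea
\cite{barthe,pop}, and so is indexing variables by loop iterations
\cite{kmw,feautrier}; see Section~\ref{sec:related}. We use them to obtain:
\begin{itemize}
\item A proof of the correctness theorem of~\cite{partir}, for the same
  translation and semantics, from one short lemma and three calculations
  (Sections~\ref{sec:solution} and~\ref{sec:theorem}).
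\item A full proof of the typing theorem, for which~\cite{partir} only names
  the induction (Section~\ref{sec:typing}). This is our only induction over the
  translation, and it is purely syntactic.
\item A syntactic criterion for the correctness of other lowerings
  (Corollary~\ref{cor:other}).
\end{itemize}
Sections~\ref{sec:core}--\ref{sec:lowering} recall the definitions
of~\cite{partir}. None of its results is assumed.

\section{Background}\label{sec:background}

\subsection{Meshes and fields}
We fix a \emph{mesh}, a finite set of named axes $a$ with sizes $|a|\ge 1$, and
put $\sem{a}=\{0,\dots,|a|-1\}$. A \emph{point} $p$ of the mesh is a device: it
has a coordinate $p_a\in\sem{a}$ for every axis. We write $p[a\mapsto j]$ for
$p$ with its $a$-coordinate replaced by $j$.

A \emph{field} is a function from points to arrays of a fixed shape. It is a
field \emph{over} a list of axes $\ol a$ if it depends only on the coordinates
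along $\ol a$. It is then also a field over any list that contains $\ol a$.

\subsection{Loop nests as equations}
Consider the chain of two matrix products used as an example in~\cite{partir},
with slices written inline:
\[
\begin{array}{l}
\plet s=\mathtt{loop}_a\,\tileact{a,0}\,(\lambda r_a.\\
\qquad \plet h=\mathtt{matmul}(\slice{0}{x}{r_a},\,w_1)\pin\\
\qquad \plet t=\mathtt{loop}_b\,\sumact{b}\,(\lambda r_b.\\
\qquad\qquad \plet q=\mathtt{matmul}(\slice{1}{h}{r_b},\,\slice{0}{w_2}{r_b})
   \pin\yield{q})\\
\qquad \mathtt{in}\ \yield{t})\\
\mathtt{in}\ \yield{s}.
\end{array}
\]
The values taken in the iteration $r_a=i$, $r_b=j$ satisfy
\begin{align*}
\hat h(i,j)&=(\text{row block $i$ of }x)\,w_1, &
\hat t(i,j)&=\textstyle\sum_{j'}\hat q(i,j'),\\
\hat q(i,j)&=(\text{column block $j$ of }\hat h(i,j))\,
             (\text{row block $j$ of }w_2), &
\hat s(i,j)&=\textstyle\bigoplus_{i'}\hat t(i',j),
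\end{align*}
where $\bigoplus$ concatenates rows. These equations have no nesting. The
lowered program computes $\hat h$ and $\hat q$ in two device-local blocks,
$\hat t$ by a reduction along $b$, and $\hat s$ by a gather along $a$. So it
states the same four equations, with $(i,j)$ now naming a device. Our proof
makes this observation for an arbitrary program.

\section{PartIR:Core}\label{sec:core}

\paragraph{Syntax}
Types $\tau=\mathtt{tensor}\langle\ol n\rangle$ describe arrays of shape
$\ol n$. Actions, values and expressions are
\[
\begin{array}{rcl}
\sigma&::=&\sumact{a}\mid\tileact{a,d},\\
v&::=&\op(\ol x)\mid\slice{d}{x}{r_a}\mid\ploop{a}{\sigma}{e},\\
e&::=&\plet x=v\pin e\mid\yield{x}.
\end{array}
\]
Here $x$ is a tensor variable, $r_a$ is the range variable of axis $a$, and
$\op$ is any array operation. We omit type annotations on bindings. Every
expression has the form $K[\yield{x}]$, where $K$ is a list of bindings ending
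in a hole $-$. We call $x$ its \emph{result}, $\res(e)$, and write $\defs(K)$
for the variables that the list defines. A list is \emph{simple} if it has no
loops.

\paragraph{Typing}
A context $\Gamma$ is a list of distinct variables $x{:}\tau$ and $r_a$, and
$\axes(\Gamma)$ lists the axes of its range variables in order. Operations,
\texttt{let} and \texttt{yield} are typed as usual. A slice requires
$r_a\in\Gamma$ and divides dimension $d$ by $|a|$. A loop over $a$ requires an
action $\sigma$ on $a$, that $r_a\notin\Gamma$, and that
$\Gamma,r_a\vdash e:\tau$. Its type $\sigma(\tau)$ is $\tau$ for a sum, and is
$\tau$ with dimension $d$ multiplied by $|a|$ for a tiling.

The \emph{level} $\lv(x)$ of a free or bound tensor variable lists the axes
whose range variables precede $x$ in the context that declares it. Thus the
level of each variable of $\Gamma$ is a prefix of $\axes(\Gamma)$.

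\paragraph{Semantics}
For an action $\sigma$ on $a$ and arrays $(t_j)_{j\in\sem a}$, let $\fold t_j$
be their sum if $\sigma=\sumact{a}$, and their concatenation along dimension
$d$ if $\sigma=\tileact{a,d}$. An environment $\rho\in\sem\Gamma$ gives each
tensor variable of $\Gamma$ an array of its shape, and each $r_a$ an element of
$\sem a$. Then
\begin{align*}
\sem{\op(\ol x)}\rho&=\op(\rho(\ol x)),\\
\sem{\slice{d}{x}{r_a}}\rho&=\text{block $\rho(r_a)$ of the $|a|$ equal blocks
   of $\rho(x)$ along dimension $d$},\\
\sem{\ploop{a}{\sigma}{e}}\rho&=\fold\sem{e}(\rho[r_a\mapsto j]),\\
\sem{\plet x=v\pin e}\rho&=\sem{e}(\rho[x\mapsto\sem{v}\rho]),\\
\sem{\yield{x}}\rho&=\rho(x).
\end{align*}
The clauses read an environment only at free variables. As usual, we therefore
allow environments to contain extra variables, with updates overwriting any
existing entry. The same applies to the target language.

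\section{PartIR:SPMD}\label{sec:spmd}

\paragraph{Stacked types}
For $\tau=\mathtt{tensor}\langle\ol n\rangle$ and distinct axes
$\ol a=a_1\cdots a_k$, we abbreviate the type
$\mathtt{dtensor}\langle\ol a,\ol n\rangle$ to $\tau^{\ol a}$, and identify it
with $\tau$ when $k=0$. The $\ol a$ are its \emph{stacked} axes. Its values are
the curried functions $f:\sem{a_1}\to\cdots\to\sem{a_k}\to\sem\tau$. The
notation
\[
f(p)=f\,p_{a_1}\cdots p_{a_k}
\]
identifies these values with the fields of shape $\ol n$ over $\ol a$.

Target expressions are again lists of bindings followed by a \texttt{yield},
with the two clauses above. Bindings, yields and block results may be tuples,
which are read componentwise. We write $\delta$ for a target environment.

\paragraph{Device-local blocks}
The block $\execute\ol a\ \ol w\ (\lambda\ol r.\lambda\ol z.\,e)$ binds the
range variables $\ol r$ of $\ol a$. It has type $\tau^{\ol a}$ when each
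operand $w_m$ has a type $\tau_m^{\ol b_m}$ and
$\ol r,\ol{z{:}\tau}\vdash e:\tau$ in PartIR:Core. We also require each
$\ol b_m$ to be a prefix of $\ol a$; this extra premise only strengthens the
typing theorem below. The block maps indices $\ol i$ to the value of $e$ with
$\ol r$ set to $\ol i$, and with $z_m$ set to $\delta(w_m)$ applied to the
first $|\ol b_m|$ indices. Since $\ol b_m$ is a prefix, this says
\begin{equation}\label{eq:exec}
\bigl(\sem{\execute\ol a\ \ol w\ (\lambda\ol r.\lambda\ol z.\,e)}\delta\bigr)(p)
=\sem{e}\bigl(\{r_a\mapsto p_a\mid a\in\ol a\}
   \cup\{\ol z\mapsto\delta(\ol w)(p)\}\bigr).
\end{equation}

\paragraph{Top-level operations}
Outside blocks, an operation acts on values without stacked axes, that is, on
constant fields. It is typed and interpreted as in the source:
\begin{equation}\label{eq:op}
\bigl(\sem{\op(\ol w)}\delta\bigr)(p)=\op\bigl(\delta(\ol w)(p)\bigr).
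\end{equation}

\paragraph{Actions}
Let $w:\tau^{\ol aa}$ and let $\sigma$ be an action on $a$. For a sum,
$\mathtt{spmd.tile\_reduce}\ \sigma\ w$ has type $\tau^{\ol a}$ and denotes
$\lambda\ol i.\sum_j\delta(w)\,\ol i\,j$. For a tiling, it keeps the function
$\delta(w)$ and only records in the type that $a$ tiles dimension $d$. A
following $\mathtt{spmd.redistribute}$ to $\sigma(\tau)^{\ol a}$ then
concatenates the arrays $\delta(w)\,\ol i\,j$ over $j$. The translation uses
these instructions in no other way. We write $\act{\sigma}{w}$ for the single
instruction in the first case, and for the pair in the second, whose
intermediate variable is used nowhere else. In both cases the type is
$\sigma(\tau)^{\ol a}$, and
\begin{equation}\label{eq:act}
\bigl(\sem{\act{\sigma}{w}}\delta\bigr)(p)=\fold\delta(w)(p[a\mapsto j]).
\end{equation}

\section{Lowering PartIR:Core to PartIR:SPMD}\label{sec:lowering}

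Figure~\ref{fig:rules} gives the seven rules of~\cite{partir} for the judgement
$\M;\ol a\vdash\langle C;e\rangle\rightsquigarrow e'$, which lowers $C[e]$ to
$e'$. The simple list $C$ holds bindings that have been read but not yet
emitted, $\ol a$ lists the axes of the enclosing loops, and $\M$ maps source
variables to typed target variables.\footnote{The differences
from~\cite{partir} are notational. There the judgement carries the enclosing
actions $\ol\sigma$, of which only the axes $\ol a$ are used; block parameters
are renamed; and \textsc{SYldTop} displays the renaming of the yielded variable
separately.} We follow the usual convention on bound names: the tensor
variables bound in $C[e]$ differ from one another and from the variables in
$\M$, and generated names are fresh.

\begin{figure}[t]
\small
\[
\exec(C,\ol x)\;=\;\execute\ol a\ \M(\ol z)\
  (\lambda\ol r.\lambda\ol z.\,C[\yield{\ol x}]),
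\quad \ol z\text{ the free tensor variables of }C[\yield{\ol x}]
\]
\[
\frac{v\text{ is an operation or a slice}\qquad
      \M;\ol a\vdash\langle C[\plet x=v\pin -];e\rangle\rightsquigarrow e'}
     {\M;\ol a\vdash\langle C;\plet x=v\pin e\rangle\rightsquigarrow e'}
\ \textsc{SOp},\ \textsc{SSlice}
\]
\[
\begin{array}{lll}
\multicolumn{3}{l}{\M;\ol a\vdash\langle C;\yield{x}\rangle\rightsquigarrow e',
  \text{ where $e'$ is}}\\[3pt]
\textsc{SYldTop}&C[\yield{x}]\text{, each free $y$ renamed to $\M(y)$}
  &\text{if $\ol a$ is empty}\\
\textsc{SYldL}&\plet x'=\exec(C,x)\pin\yield{x'}
  &\text{if }\ol a=\ol bb,\ x\in\defs(C)\\
\textsc{SYldP}&\plet x'=\exec(-,x)\pin\yield{x'}
  &\text{if }\ol a=\ol bb,\ x\notin\defs(C),\ \M(x):\tau^{\ol c},\
   \ol c\subseteq\ol b\\
\textsc{SYldC}&\yield{\M(x)}
  &\text{if }\ol a=\ol bb,\ x\notin\defs(C),\ \M(x):\tau^{\ol a}
\end{array}
\]
\[
\frac{\begin{array}{c}
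  \ol x=\defs(C)\cap\mathit{free}(e_1,e_2)\qquad
  \M_1=\M[\ol x\mapsto\ol{x'}]\qquad \M_2=\M_1[y\mapsto y']\\[2pt]
  \M_1;\ol aa\vdash\langle -;e_1\rangle\rightsquigarrow K[\yield{w}]\qquad
  \M_2;\ol a\vdash\langle -;e_2\rangle\rightsquigarrow e_2'
  \end{array}}
 {\begin{array}{c}
  \M;\ol a\vdash\langle C;\plet y=\ploop{a}{\sigma}{e_1}\pin e_2\rangle\\[2pt]
  \rightsquigarrow\ \plet\ol{x'}=\exec(C,\ol x)\pin
  K[\plet y'=\act{\sigma}{w}\pin e_2']
  \end{array}}
\ \textsc{SLoop}
\]
\caption{The translation of~\cite{partir}. For a source variable $x:\tau$, the
name $x'$ is a fresh target variable of type $\tau^{\ol a}$. \textsc{SLoop}
omits its first binding when $\ol x$ is empty.}
\label{fig:rules}
\end{figure}

\paragraph{Copies}
Each target variable stands for a source variable. We call the following
\emph{copies} of $x$: the variable $\M(x)$ given by the initial map, each
variable introduced as $x'$ by a rule, and $x$ itself if \textsc{SYldTop}
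retains its binding. Maps are only extended by entries $x\mapsto x'$, so every
map in a derivation sends variables to copies of them.

\section{Correctness of the translation}\label{sec:correctness}

\subsection{Typing and form of the output}\label{sec:typing}

\begin{definition}[Compatible maps~\cite{partir}]
We write $\Gamma\vdash\M$ if $\M$ is defined on exactly the tensor variables of
$\Gamma$, and sends each $x{:}\tau$ to a variable of type $\tau^{\lv(x)}$.
These variables form the target context $\Gamma_\M$.
\end{definition}

\begin{theorem}[Typing and form]\label{thm:typing}
Let $\Gamma\vdash C[e]:\tau$ with $C$ simple, let $\Gamma\vdash\M$, and let
$\ol a=\axes(\Gamma)$. Up to fresh names, there is exactly one $e'$ with
$\M;\ol a\vdash\langle C;e\rangle\rightsquigarrow e'$. Moreover:
\begin{enumerate}
\item[(a)] $\Gamma_\M\vdash e':\tau^{\ol a}$, and each copy of a variable $x$
  has the shape of $x$ and stacked axes that include $\lv(x)$;
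\item[(b)] $\res(e')$ is a copy of $\res(e)$;
\item[(c)] with primes denoting copies, each binding of $e'$ has one of the
  forms
  \begin{enumerate}
  \item[(F1)] $\ol{x'}=\execute\ol b\ \ol{z'}\
     (\lambda\ol r.\lambda\ol z.\,D[\yield{\ol x}])$, where $D$ is a list of
     source bindings;
  \item[(F2)] $x'=\op(\ol{z'})$, where $x=\op(\ol z)$ is a source binding;
  \item[(F3)] $x'=\act{\sigma}{z'}$, where $x=\ploop{a}{\sigma}{u}$ is a source
     binding and $z=\res(u)$.
  \end{enumerate}
  Here a source binding is one that occurs in $C[e]$, at any depth.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z$ in $\Gamma$, the variable $\M(z)$ has the shape of $z$ and is stacked
over $\lv(z)$, a prefix of $\ol a$. So for any $\ol x$ taken from $\Gamma$ and
$\defs(C)$, the typing of $C$ makes $\ol{x'}=\exec(C,\ol x)$ a well-typed
binding of form (F1). Its results have the shapes of $\ol x$ and are stacked
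over $\ol a$, which includes their levels. We now use induction on $e$, for all
$\Gamma$, $\M$ and $C$.

If $e$ begins with an operation or a slice, the rule shortens $e$ and changes
none of $C[e]$, $\res(e)$ and $e'$.

If $e=\yield{x}$, exactly one rule applies, because for $x$ in $\Gamma$ the
list $\lv(x)$ is either $\ol a$ or a proper prefix of it. Each rule yields a
copy of $x$. The first paragraph covers \textsc{SYldL} and, with $-$ for $C$,
\textsc{SYldP}. The side condition of \textsc{SYldC} is the required typing. In
\textsc{SYldTop} no range variable is in scope, so $C$ has no slices and
nothing is stacked. The renamed bindings are then well typed and of form (F2).

Let $e=(\plet y=\ploop{a}{\sigma}{e_1}\pin e_2)$, and let $\Gamma_1$ be
$\Gamma$ followed by the variables $\ol x$ of \textsc{SLoop}. No other variable
of $C$ is used later, so $\Gamma_1,r_a\vdash e_1:\tau_1$ and
$\Gamma_1,y{:}\sigma(\tau_1)\vdash e_2:\tau$ for some $\tau_1$, with all levels
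unchanged. As $\ol x$ and $y$ have level $\ol a$, these two contexts are
compatible with $\M_1$ and $\M_2$, and the induction hypothesis applies to both
premises. The first gives a copy $w:\tau_1^{\ol aa}$ of $\res(e_1)$. Hence
$y'=\act{\sigma}{w}$ has form (F3) and the type $\sigma(\tau_1)^{\ol a}$ that
$\M_2$ expects. The variables of $K$ are fresh and do not affect the typing of
$e_2'$. Finally, $\res(e')=\res(e_2')$ is a copy of $\res(e_2)=\res(e)$.
\end{proof}

The rules of Figure~\ref{fig:rules} are not needed again.

\subsection{One solution for all iterations}\label{sec:solution}

\begin{definition}[Solved bindings]
In either language, an environment $\rho$ \emph{solves} the binding $\ol x=v$
if $\rho(\ol x)=\sem{v}\rho$.
\end{definition}

A solved binding leaves the environment as it is:
$\rho[\ol x\mapsto\sem v\rho]=\rho$. Hence
\begin{equation}\label{eq:solved}
\sem{K[\yield{\ol x}]}\rho=\rho(\ol x)
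\qquad\text{if $\rho$ solves every binding of the list $K$.}
\end{equation}

\begin{lemma}[Solving the source]\label{lem:source}
Let $\Gamma\vdash E:\tau$. Suppose that each tensor variable $x$ of $\Gamma$ is
given a field $\hat x$ over $\lv(x)$, of the shape of $x$. Then the tensor
variables bound in $E$ can be given such fields too, so that for every point
$p$ the environment
\[
\rho_p=\{r_a\mapsto p_a\mid a\text{ an axis}\}\cup
       \{x\mapsto\hat x(p)\mid x\text{ in $\Gamma$ or bound in $E$}\}
\]
solves every binding of $E$, at any depth. Each binding
$x=\ploop{a}{\sigma}{u}$ with $z=\res(u)$ then satisfies
\begin{equation}\label{eq:loop}
\hat x(p)=\fold\hat z(p[a\mapsto j]).
\end{equation}
\end{lemma}

\begin{proof}
Take the bindings $x=v$ in the textual order of their \texttt{let} keywords,
and define $\hat x(p)=\sem v\rho_p$. This reads $\rho_p$ only at the free
variables of $v$. They are range variables of axes in $\lv(x)$, and earlier
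tensor variables whose levels are prefixes of $\lv(x)$. So the definition is
not circular, $\hat x$ is a field over $\lv(x)$, and $\rho_p$ solves the
binding.

For a loop, typing gives $a\notin\lv(x)$, so the fields of the free tensor
variables of $u$ do not depend on $p_a$. Therefore $\rho_p[r_a\mapsto j]$ and
$\rho_{p[a\mapsto j]}$ agree on all free variables of $u$, and
by~\eqref{eq:solved}
\[
\hat x(p)=\fold\sem u(\rho_p[r_a\mapsto j])
         =\fold\sem u\rho_{p[a\mapsto j]}
         =\fold\hat z(p[a\mapsto j]).\qedhere
\]
\end{proof}

\subsection{The correctness theorem}\label{sec:theorem}

The following relation appears in the statement of the theorem. We use it only
for the initial environments.

\begin{definition}[Related environments~\cite{partir}]
Let $\Gamma\vdash\M$, $\gamma\in\sem\Gamma$ and $\gamma'\in\sem{\Gamma_\M}$. We
write $\gamma\sim_\M\gamma'$ if each tensor variable $x$ of $\Gamma$, of level
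$b_1\cdots b_m$ say, satisfies
$\gamma(x)=\gamma'(\M(x))\,\gamma(r_{b_1})\cdots\gamma(r_{b_m})$.
\end{definition}

\begin{theorem}[Correctness of translation~\cite{partir}]\label{thm:main}
Let $\Gamma\vdash C[e]:\tau$ with $C$ simple, and let
$\ol a=a_1\cdots a_k=\axes(\Gamma)$. If $\Gamma\vdash\M$,
$\;\M;\ol a\vdash\langle C;e\rangle\rightsquigarrow e'$ and
$\gamma\sim_\M\gamma'$, then
\[
\sem{\Gamma_\M\vdash e':\tau^{\ol a}}\,\gamma'\;
  \gamma(r_{a_1})\cdots\gamma(r_{a_k})
=\sem{\Gamma\vdash C[e]:\tau}\,\gamma .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:source} to $E=C[e]$, with $\hat x=\gamma'(\M(x))$ for $x$
in $\Gamma$. Extend $\gamma'$ to the target environment $\delta$ that gives
every copy of $x$ the value $\hat x$. This respects types by
Theorem~\ref{thm:typing}(a).

We claim that $\delta$ solves every binding of $e'$. By
Theorem~\ref{thm:typing}(c) there are three forms to check. In each, we
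evaluate the right-hand side in $\delta$ at an arbitrary point $p$.
\begin{enumerate}
\item[(F1)] By~\eqref{eq:exec}, the body is evaluated with $r_b\mapsto p_b$ and
  $z\mapsto\hat z(p)$, which is a restriction of $\rho_p$. Since $\rho_p$
  solves $D$, equation~\eqref{eq:solved} gives the value
  $\rho_p(\ol x)=\delta(\ol{x'})(p)$.
\item[(F2)] By~\eqref{eq:op}, the value is $\op(\rho_p(\ol z))$. Since $\rho_p$
  solves $x=\op(\ol z)$, this is $\hat x(p)=\delta(x')(p)$.
\item[(F3)] By~\eqref{eq:act}, the value is $\fold\hat z(p[a\mapsto j])$.
  By~\eqref{eq:loop}, this is $\hat x(p)=\delta(x')(p)$.
\end{enumerate}

Now choose a point $p$ with $p_a=\gamma(r_a)$ for all $a\in\ol a$. The
hypothesis $\gamma\sim_\M\gamma'$ says that $\rho_p$ extends $\gamma$. Using
\eqref{eq:solved} once in each language, and Theorem~\ref{thm:typing}(b) in
between,
\[
(\sem{e'}\gamma')(p)=(\sem{e'}\delta)(p)=\delta(\res(e'))(p)
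=\rho_p(\res(e))=\sem{C[e]}\rho_p=\sem{C[e]}\gamma.\qedhere
\]
\end{proof}

\begin{corollary}[Other lowerings]\label{cor:other}
Let $\Gamma$, $C[e]$, $\M$, $\gamma$ and $\gamma'$ be as in
Theorem~\ref{thm:main}. Let $e'$ be any target expression whose bindings define
distinct variables outside $\Gamma_\M$. Count $\M(x)$ as a copy of $x$, and
designate each defined variable as a copy of one source variable. If properties
(a)--(c) of Theorem~\ref{thm:typing} hold, then so does the conclusion of
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The preceding proof uses no other facts about $e'$.
\end{proof}

\section{Discussion and limitations}\label{sec:discussion}

\paragraph{Equations versus simulation}
Both proofs need a typing theorem, and both use the fact that meaning depends
only on free variables. Beyond this, \cite{partir} has three lemmas, each
resting on an induction. They treat top-level operations, the extension of an
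environment by a list of bindings, and the preservation of $\sim_\M$ when the
live part of that list is emitted. A fourth induction proves the theorem in
seven cases. Its loop case builds new related environments for the body and for
the continuation, and then reassembles three nested target contexts.

In our proof, identity~\eqref{eq:solved} replaces the extension lemma, and the
check (F2) replaces the lemma on top-level operations. There is no relation to
preserve and no semantic induction over the translation. Buffering, liveness
and the four yield rules matter only for typing. A loop costs one equation,
\eqref{eq:loop}, which covers sums and tilings together and does not mention
the continuation. What we add is the recursive definition of the fields, and
parts (b) and (c) of Theorem~\ref{thm:typing}, which the typing induction
delivers as it goes.

\paragraph{Intermediate values}
Evaluating $e'$ from $\gamma'$ gives each copy the value that $\delta$ already
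has for it. So the proof determines every intermediate result: on device $p$,
each copy of $x$ holds $\hat x(p)$.

\paragraph{Changing the translation}
Corollary~\ref{cor:other} does not prescribe how source bindings are grouped
into blocks. A compiler may split or merge blocks, reorder them, or recompute a
binding in several blocks. Provided (a)--(c) still hold, no new semantic
argument is needed.

\paragraph{Scope}
Like the original theorem, ours concerns the step from PartIR:Core to
PartIR:SPMD. It says nothing about sharding propagation or the later fusion of
collectives. The argument relies on operations being pure and on loop
iterations being independent, as they are in PartIR:Core. It has not been
checked in a proof assistant.

\section{Related work}\label{sec:related}

The languages, the translation, Theorem~\ref{thm:main} and the existence and
typing claims of Theorem~\ref{thm:typing} are due to Alabed et
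al.~\cite{partir}. Their proof sketch already views target tensors as maps on
the mesh, and compares them with source expressions by abstracting over range
variables. We make this abstraction for all variables at once, before looking
at the translation. Rink et al.~\cite{redist} study distributed types and
redistribution in PartIR:SPMD.

The closest precedent for our method is the equation lemma of Barthe, Demange
and Pichardie~\cite{barthe}. It lets a definition in static single assignment
(SSA) form be used as an equation at the program points that it strictly
dominates, so that optimizations can be justified locally. Pop, Jouvelot and
Silber~\cite{pop} give SSA a declarative, denotational reading. Describing a
computation by equations over an iteration space goes back to Karp, Miller and
Winograd~\cite{kmw}, and giving a variable one entry per iteration is the
expansion studied by Feautrier~\cite{feautrier}. Lemma~\ref{lem:source} is a
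simple instance of these ideas. PartIR suits them because the mesh is an
iteration space common to all loops, and is also the domain of the target
values.

The lowering itself is a regular case of flattening nested
parallelism~\cite{blelloch}. Correctness proofs for loop vectorization in other
languages are given by Lim et al.~\cite{lim} and by Liu, Liu and
Wang~\cite{liu}. Siek et al.~\cite{siek} obtain short denotational proofs for
several compiler passes, by induction on terms under corresponding source and
target environments.

\section{Conclusion and Future Work}

A PartIR:Core program and its lowering have a common solution in fields on the
mesh, and they yield the same field. Correctness therefore reduces to checking
three forms of binding. Since the conditions of Corollary~\ref{cor:other} are
syntactic, a natural next step is to test them on the compiler's output, in the
manner of translation validation~\cite{pnueli}. Another is to add forms for
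fused collectives, which would extend the argument to the later stages of
PartIR.

\end{document}
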